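# Transient and Persistent Barren Plateaus in Circuits of Fully Parameterized Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gate of a parameterized quantum circuit can have an exponentially small gradient even though the cost function does not concentrate. We determine when such a gate is lost to training. We consider noiseless circuits of any architecture whose blocks are fully parameterized and start at independent Haar-random values. The optimizer learns about this starting point only through single-shot measurements of the Pauli terms of the cost. From the circuit graph and the supports of the terms we define nested sets of blocks $R_k$. An explicit calibration procedure gains control of $R_k$ with $2^{O(k)}$ shots. Conversely, for every optimizer, however adaptive, the blocks outside $R_k$ act as completely depolarizing channels until it has spent $2^{\Omega(k)}$ shots. Both counts hold up to factors polynomial in the circuit size and the inverse accuracy. In this model they determine, up to a polynomial, the number of shots needed to reach a given cost within a given tolerance. The classical time needed to choose the best gate values is not counted. The resulting criterion differs from the initial gradient: some exponentially flat blocks can be trained with polynomially many shots, while others stay flat for every optimizer with that budget.

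## Introduction

Parameterized quantum circuits (PQCs) are trained by measuring a cost function and adjusting the gates in response. The usual test of whether this can work is the barren plateau (BP) criterion, which asks whether the gradient is exponentially small at a random point [1,2]. When the whole cost function concentrates, the test has an operational meaning. Gradient-free methods then fail as well [3], and the measured data are nearly independent of the parameters [4]. Related query lower bounds for variational learning appear in Ref. [5].

Li, Wu, Li and Yung [6] recently drew attention to a second regime. The cost may fluctuate at order one, so that there is no observable concentration (OC), while the effect of a particular gate escapes into unmeasured qubits. They bound the gradient of such a gate and suggest that it adds little to the trainable capacity of the circuit. This raises a question: *which gates of a randomly initialized circuit can an optimizer actually use?*

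The initial gradient does not settle this. Information is lost in the gates that surround a parameter, and those gates are themselves being trained. Once they stop scrambling, deeper gates may come into view. Layerwise learning is a heuristic in a similar spirit [7], and Zhang, Liu and Zhang remark that gradients which decay with distance need not obstruct optimization [8]. The variance bounds known for general architectures [8,9] and for tensor-network circuits [10] describe only the starting point. We are not aware of matching upper and lower bounds on the cost of the whole adaptive process for general architectures.

We prove such bounds for noiseless circuits of fully parameterized blocks, when the optimizer knows the architecture but sees the Haar-random starting point only through measurements of Pauli terms. Both bounds are governed by one growth rule on the circuit graph. A path of blocks can be brought under control if a small cut encloses it and its two ends are already accessible. The newly controlled blocks then make further paths accessible. Theorem 1 shows that an optimizer can follow this rule to its end without errors compounding. Theorem 2 shows that no optimizer can get past the point where the rule stops.

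The plateaus without OC therefore divide into *transient* and *persistent* ones. The construction in Example 1 of Ref. [6] is persistent, even when its large block is replaced by a deep circuit of two-qubit blocks. A staircase circuit also combines flat blocks with a fluctuating cost, but its plateau is transient. The optimizer that proves this is a calibration procedure, and we make no claim about plain gradient descent.

## Background

An *architecture* is an ordered list of blocks acting on $n$ qubits prepared in $|0\rangle^{\otimes n}$. Block $x$ applies a unitary $U_x$ to $s_x\ge1$ qubits. There is no restriction on geometry, depth or block size. We assume that every qubit meets at least one block.

Let $\mathcal P$ be a set of non-identity Pauli strings, called *terms*. We write $C_g$ for the expectation of $g$ in the output state and consider the cost
$$
C=\sum_{g\in\mathcal P}c_gC_g,\qquad \sum_g|c_g|\le1 .
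$$
For a Pauli string $P$ on the qubits of $x$, let $\partial_{x,P}$ be the derivative at $\theta=0$ under $U_x\mapsto e^{-i\theta P/2}U_x$. By the parameter-shift rule, it equals half the difference of the values at $\theta=\pm\pi/2$.

**Definition 1 (Barren block).** A block $x$ is on a BP if $\mathrm{Var}\,\partial_{x,P}C$ is exponentially small in $n$ for every $P$ when the blocks are independent and Haar random.

An optimizer that can read the initial gates can simply reset them, and the initialization is then irrelevant. The following model describes optimizers that are guided by measurements.

**Definition 2 (Optimizer).** The blocks start at independent Haar-random unitaries $W_x$, which are hidden. A *setting* $G$ consists of a unitary $G_x$ for each block, giving $U_x=G_xW_x$, and a single-qubit unitary on each input qubit. In one *shot*, the optimizer chooses a setting and a term $g$ and receives an outcome $\pm1$ with mean $C_g(G)$. It knows the architecture and the cost, may be randomized and adaptive, and finally outputs a setting.

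The model includes gradient, coordinate-wise and gradient-free updates of the blocks, layerwise schedules and random restarts. It also describes a device whose gates have unknown coherent offsets. Auxiliary observables can be included as terms with $c_g=0$.

## Setup

We view the architecture as a directed acyclic graph whose edges are wires, and let $M$ be the number of wires. A *path* is a sequence of wires in which each wire enters a block and the next one leaves it. These are the blocks of the path. A single wire is a path with no blocks.

For a set $F$ of blocks, the *cut size* $d(F)$ is the number of wires leaving $F$, which equals the number entering it. After these wires are cut, $F$ is itself a circuit on $d(F)$ qubits. In particular, its blocks have size at most $d(F)$, and it meets at most $d(F)$ of the original qubits. The function $d$ is subadditive.

Let $R$ be a set of blocks, thought of as already controlled. We use the following terms relative to $R$.

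- A wire is *fed* if it is a circuit input or an output of a block in $R$.
- A *target* is either a single input wire of a block in $R$, or the set of output wires that supports a term.
- A *feeding path in $F$* starts with a fed wire and has all its blocks in $F$.
- $F$ *feeds* a target $B$ if every wire of $B$ is the last wire of a feeding path in $F$.

**Definition 3 (Closure and escape width).** The set $R$ is *$k$-closed* if, whenever a set $F$ with $d(F)\le k$ feeds a target $B$, all blocks of all feeding paths in $F$ that end in $B$ belong to $R$. Let $R_k$ be the smallest $k$-closed set. The *escape width* of a block is
$$
\kappa(x)=\min\{k:x\in R_k\}.
$$

Enlarging $R$ only adds fed wires and targets. Hence $R_k$ exists and is obtained by applying the rule repeatedly, starting from the empty set. The sets increase with $k$. The set $R_0$ is empty, and $R_n$ is the backward light cone of the terms. Each application of the rule involves a cut of size at most $k$, but the cut size of $R_k$ itself can be much larger.

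The *reduced circuit* at level $k$ replaces every block outside $R_k$ by the completely depolarizing channel. Let $\widehat C(V)$ and $\widehat C_g(V)$ be its cost and its term values when the remaining blocks equal $V=(V_x)_{x\in R_k}$. Put
$$
E_k=\min_V\widehat C(V).
$$
Then $0=E_0\ge E_1\ge\dots\ge E_n$, and $E_n$ is the global minimum of the ansatz.

## Transient BPs

Our first result shows that all of $R_k$ can be used, whatever the initial gradients are.

**Theorem 1 (Escape).** *Let $k\ge1$ and $0<\varepsilon<1$. There is an optimizer that uses $2^{O(k)}\mathrm{poly}(M,1/\varepsilon)$ shots and classical time $2^{O(k)}\mathrm{poly}(M,|\mathcal P|,1/\varepsilon)$ and performs either of the following tasks, for every starting point $W$.*

*(a) Given unitaries $V=(V_x)_{x\in R_k}$, it outputs a setting with $|\mathbf E\,C(G)-\widehat C(V)|\le\varepsilon$.*

*(b) Given $x\in R_k$, it outputs a setting, a term $g$ and a generator $P$ with $\mathbf E\,|\partial_{x,P}C_g(G)|\ge1-\varepsilon$.*

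The proof is in Methods. The controlled blocks carry a signal from the circuit inputs to a region with small cut size, and from that region to a measured term. The optimizer then learns how each block on the path acts on its incoming wire.

This step may have to be repeated about $M$ times, with each repetition relying on the earlier ones. A constant-factor loss of accuracy per step would be fatal. We arrange the experiment so that all earlier errors enter the data through one scalar factor, which the data themselves determine.

**Example 1.** Let blocks $x_1,\dots,x_{n-1}$ act in this order, with $x_j$ on qubits $j$ and $j+1$. Take the two-term cost
$$
C=-\tfrac12\langle Z_n\rangle-\tfrac12\langle Z_1Z_2\cdots Z_n\rangle .
$$
At initialization $\mathrm{Var}\,C\ge1/60$, while $\mathrm{Var}\,\partial_{x_j,P}C\le(4/5)^{n-1-j}$. Thus half of the blocks are on a BP without OC. Depolarizing any one block keeps the cost at or above $-1/2$. Nevertheless $R_2$ contains every block, and expected cost $-1+\varepsilon$ is reached with $\mathrm{poly}(n,1/\varepsilon)$ shots and time.

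**Example 2.** Suppose that every qubit meets at most $\chi$ blocks, blocks have size at most $\beta$, and terms have weight at most $r$. Then every block in the backward light cone has $\kappa\le r\chi\beta$. If instead every block has a circuit input among its inputs and the only term acts on one qubit, then every block in the light cone has $\kappa\le\beta$.

The first class consists of the finite local-depth circuits of Ref. [8]. For constant $r,\chi,\beta$, all their plateaus inside the light cone are transient. The second class contains any circuit of two-qubit gates once each gate is enlarged by one fresh qubit. For these architectures, reading a single qubit suffices to steer a random starting point in polynomial time to any prescribed computation of that qubit's value.

## Persistent BPs

The converse holds against optimizers with unlimited classical computation. For a setting $G$, let $\widehat C_g(G)$ be the value of $g$ in the reduced circuit with the same input rotations and with blocks $G_xW_x$ for $x\in R_k$.

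**Theorem 2 (Persistence).** *Let $k\ge0$ and $\delta_k=M(2/3)^{(k+1)/2}$. If an optimizer uses $N$ shots and outputs a setting $G$ and a term $g$, then*
$$
\mathbf E\,|C_g(G)-\widehat C_g(G)|\le(N+1)\delta_k .
\tag{1}
$$
*Consequently,*
$$
\mathbf E\,C(G)\ge E_k-(N+1)\delta_k,
$$
*and $\mathbf E\,|\partial_{x,P}C_g(G)|\le(N+1)\delta_k$ for every $x\notin R_k$ and every $P$. These bounds hold even if the optimizer is told $W_x$ for all $x\in R_k$.*

The information-loss bound of Ref. [6] allows any circuit after the parameter, provided that it is independent of the circuit before it. In Theorem 2 the controlled blocks may lie before, after and between the others, and they may depend on all the data collected so far.

The proof uses only that the blocks form independent unitary 2-designs at each fixed setting. It therefore also covers optimizers that shift hidden uniform rotation angles, if each block is a 2-design under those angles.

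**Example 3.** Apply $D$ brickwork layers of two-qubit blocks to a ring of $m\ge4$ qubits, with $m$ even. Then apply a block $h$ to one ring qubit and one fresh qubit, and let the cost be a single term on the outputs of $h$. The cost has variance at least $1/15$. For $2\le k<\min(m,D-1)$, however, $R_k=\{h\}$. When $D=\Theta(m)$, every optimizer needs $2^{\Omega(m)}$ shots to find a setting at which a ring block has a gradient of order one.

Examples 1 and 3 both show a fluctuating cost together with exponentially flat blocks. The escape width distinguishes them. Combining the two theorems gives the general statement.

**Corollary 3 (Shots needed for training).** *For $E_n\le E<0$, let $k(E)=\min\{k:E_k\le E\}$. Let $N(E)$ be the least number of shots with which some optimizer attains expected cost at most $E$. For $0<\varepsilon<1$,*
$$
N(E-\varepsilon)\ge\frac{\varepsilon}{M}\Big(\frac32\Big)^{k(E)/2}-1,
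\qquad
N(E+\varepsilon)\le2^{O(k(E))}\,\mathrm{poly}(M,1/\varepsilon).
$$
*For a block $x$ in the light cone, the number of shots needed to output $G$, $g$ and $P$ with $\mathbf E|\partial_{x,P}C_g(G)|\ge1/2$ lies between $(3/2)^{\kappa(x)/2}/(2M)-1$ and $2^{O(\kappa(x))}\mathrm{poly}(M)$.*

*Proof.* Apply Theorem 1 at level $k(E)$, with $V$ a minimizer of the reduced cost, and apply Theorem 2 at level $k(E)-1$. For the second claim use the levels $\kappa(x)$ and $\kappa(x)-1$. ∎

For circuits of polynomial size, a block can therefore be brought off its plateau with polynomially many shots if and only if $\kappa(x)=O(\log n)$. The corollary counts shots only, and finding a minimizer $V$ may be computationally hard.

The set of measurable terms matters as much as the architecture. If $Z_n$ is removed from $\mathcal P$ in Example 1, then $R_{n-1}$ is empty and any constant improvement of the cost takes $2^{\Omega(n)}$ shots. Access to that one single-qubit observable makes the task polynomial.

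## Conclusion and Discussion

In the model studied here, a polynomial budget of shots gives an optimizer the reduced circuit at a logarithmic level $k$, and essentially nothing more. This makes precise the loss of effective capacity proposed in Ref. [6]. It also shows that counting the parameters with a measurable initial gradient can greatly underestimate that capacity. A useful design rule is to make sure that every block can be reached through a sequence of small cuts. This can be checked on the circuit graph before any experiment.

Several questions remain. The constants in the two exponents do not match, and we do not know on which architectures gradient descent achieves what calibration does. Our procedure needs full control of each block, so circuits with fixed entangling gates or shared parameters require another analysis. Noise would attenuate the signal on long routes through controlled blocks, and could turn a transient plateau into a persistent one.

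## Methods

### Pauli expansion

For an $s$-qubit unitary $U$ and Pauli strings $P,Q$, let
$$
T_U(Q,P)=2^{-s}\,\mathrm{Tr}(QUPU^\dagger)\in[-1,1].
$$
An *assignment* places one of the letters $I,X,Y,Z$ on every wire. Its weight is $\prod_xT_{U_x}(Q_x,P_x)$, where $P_x$ and $Q_x$ are its strings on the inputs and outputs of $x$. For the input state $|0\rangle^{\otimes n}$, the value $C_g$ is the total weight of the assignments that read $g$ on the circuit outputs and only $I$ or $Z$ on the circuit inputs.

For $U$ drawn from a 2-design,
$$
\mathbf E\,T_U(Q,P)T_U(Q',P')=\delta_{QQ'}\delta_{PP'}\,\tau(Q,P).
\tag{2}
$$
Here $\tau=1$ if both strings are the identity, $\tau=1/(4^s-1)$ if neither is, and $\tau=0$ otherwise.

For independent 2-design blocks, distinct assignments therefore have orthogonal weights. The mean squared weight of an assignment is its probability under the standard *backward chain* [11], which visits the blocks in reverse order. A non-identity string on the outputs of a block is replaced by a uniformly random non-identity string on its inputs, and the identity is kept. We call a wire *occupied* if its letter is not $I$. For a set $S$ of wires, $Z_S$ denotes the string with $Z$ on $S$ and $I$ elsewhere.

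### Two estimates for the backward chain

The first estimate extends the bound $(2/3)^{|P|}$ for locally scrambled states [6,12]. Its proof uses the biased domain walk of Refs. [9,13], coupled to the chain in the manner of Diaconis and Fill [14].

**Lemma 4.** *Let $U$ be the circuit formed by a set $F$ of independent 2-design blocks. Let $P$ be a Pauli string whose support $B$ is a nonempty set of wires leaving $F$. Suppose that $d(\Omega)\ge\ell$ for every $\Omega\subseteq F$ that contains, for each $w\in B$, the blocks of a path to $w$ from a wire entering $F$. Then, for every fixed state $\rho$ of the entering wires and an auxiliary system, and every Hermitian $O$ on the auxiliary system,*
$$
\mathbf E\,\big(\mathrm{Tr}[(P\otimes O)U\rho U^\dagger]\big)^2\le(2/3)^{\ell}\,\mathrm{Tr}(\rho O^2).
$$

*Proof.* By Eq. (2), the left side equals $\mathbf E\,\varphi(P_0)$, where $P_0$ is the final string of the chain and $\varphi(P_0)=(\mathrm{Tr}[(P_0\otimes O)\rho])^2$.

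For a set $\Gamma$ of entering wires, let $\Delta$ be the partial trace of $O\rho$ over everything outside $\Gamma$. This operator is Hermitian, and
$$
\|\Delta\|_{\rm F}\le\|\Delta\|_1\le\|O\rho\|_1\le\sqrt{\mathrm{Tr}(\rho O^2)}.
$$
The average of $\varphi$ over all $4^{|\Gamma|}$ strings on $\Gamma$ is therefore
$$
2^{-|\Gamma|}\|\Delta\|_{\rm F}^2\le2^{-|\Gamma|}\,\mathrm{Tr}(\rho O^2).
\tag{3}
$$

The law of $P_0$ depends on $P$ only through $B$. Start the chain instead from a uniform string on $B$, with identity letters allowed. This string has full support with probability $(3/4)^{|B|}$.

Alongside the chain we construct a set of wires $\Gamma$, initially $B$, and a set of blocks $\Omega$, initially empty. We maintain that the current string is uniform over all strings on $\Gamma$, conditional on the history of $(\Gamma,\Omega)$. Suppose the next block has size $s$ and has $j$ outputs in $\Gamma$. Remove these outputs from $\Gamma$. To *accept* the block means to add it to $\Omega$ and add all its inputs to $\Gamma$. We accept if $j=s$ and reject if $j=0$.

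If $0<j<s$, the new string on the block's inputs is independent of the rest of the string. It is the identity with probability $4^{-j}$, and otherwise it is a uniform non-identity string. Its law is thus a mixture of the uniform law, with weight
$$
a=\frac{1-4^{-j}}{1-4^{-s}},
$$
and the point mass at the identity. Draw the mixture component from its conditional law given the new string, and accept if it is the uniform component. This preserves the stated property. Every block with an occupied output is accepted.

Let $t$ be the sum of $s-j$ over accepted blocks. At the end, each wire leaving $\Omega$ lies in $B$ or is counted by $t$, so $d(\Omega)\le|B|+t$. If the initial string has full support, following occupied wires backwards gives the paths in the hypothesis. In that case $|B|+t\ge\ell$.

The quantity $2^{-|\Gamma|}(3/2)^t$ changes only at steps with $0<j<s$. Its expected multiplier at such a step is
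$$
a(3/4)^{s-j}+(1-a)2^j\le1 .
$$
To check the inequality, note that $1-a\le4^{-j}$. For $j\ge2$ the two terms are at most $3/4$ and $1/4$. For $j=1$ and $s=2$ they equal $3/5$ and $2/5$. For $j=1$ and $s\ge3$ their sum is at most $\frac34\cdot\frac9{16}+\frac12$.

Using Eq. (3) conditionally on the history of $(\Gamma,\Omega)$, we obtain
$$
\mathbf E[\varphi;\ \text{full support}]
\le\mathbf E\big[\varphi\,(3/2)^{|B|+t-\ell}\big]
\le(3/2)^{|B|-\ell}\,2^{-|B|}\,\mathrm{Tr}(\rho O^2).
$$
Dividing by $(3/4)^{|B|}$ completes the proof. ∎

The second estimate is related to the path bound of Ref. [8], with the cut size taking the place of the path length.

**Lemma 5.** *Let $d=d(F)$. Let $A$ be a set of wires entering $F$, and let $S$ be a set of wires leaving $F$, each reachable from $A$ by a path in $F$. Let $v$ be an input of a block $u\in F$ that lies on such a path. With probability at least $(3/80)^d$, the backward chain in $F$ started from $Z_S$ reads $Z_v$ on the inputs of $u$ and ends at $Z_J$ for some nonempty $J\subseteq A$.*

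*Proof.* Draw in advance, independently for each block $x$, the uniform non-identity string $\Lambda_x$ that the chain uses if an output of $x$ is occupied. Let $L$ be the set of wires reachable from $A$ in $F$, including $A$. Let $L'\subseteq L$ be the set of wires reachable from $v$, including $v$. Impose three conditions:

1. $\Lambda_u=Z_v$.
2. For every other block $x$ with an input in $L$, the string $\Lambda_x$ is supported in $L$. If $x$ has an input in $L'$, then $\Lambda_x$ occupies such an input.
3. All letters of these strings on $A$ are $I$ or $Z$.

Under these conditions every occupied wire lies in $L$, so the chain ends at some $Z_J$ with $J\subseteq A$. The set $J$ is nonempty because the chain never reaches the identity. Some wire of $S$ lies in $L'$, and each occupied wire of $L'$ other than $v$ is preceded by another one. Hence $v$ is occupied, as required.

Condition 1 has probability at least $4^{-d}$. For a block of size $s$ with $j\ge1$ inputs in $L$, the string is supported in $L$ with probability
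$$
\frac{4^j-1}{4^s-1}\ge5^{-(s-j)}.
$$
The requirement on $L'$ is an additional restriction only if some but not all of these $j$ inputs lie in $L'$. It then has conditional probability at least $3/4$. Given the supports and condition 1, condition 3 has probability at least $3^{-|A|}$.

Now run $F$ forwards as a circuit on $d$ qubits. The number of current wires in $L$ starts at $|A|$ and grows by $s-j$ at each block with $j\ge1$. Therefore $|A|+\sum(s-j)\le d$. The number of current wires in $L'$ never decreases, and it grows at each block that costs a factor $3/4$. So there are at most $d$ such blocks. The total probability is at least $4^{-d}5^{-d}(3/4)^d$. ∎

### Proof of Theorem 2

Write $R=R_k$, and let $\bar R$ be the set of remaining blocks.

*Step 1: a fixed setting.* Fix the input rotations and the unitaries in $R$, and let the blocks of $\bar R$ be independent 2-designs. We show that
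$$
\mathbf E\,|C_g-\widehat C_g|\le\delta_k .
\tag{4}
$$
List the wires from $\bar R$ into $R$ as $e_1,\dots,e_q$, in the order of the blocks that they leave. Note that $q<M$. Let $C^{(i)}$ be the expectation of $g$ when the qubits on $e_1,\dots,e_i$ are discarded and replaced by maximally mixed qubits. Thus $C^{(0)}=C_g$.

To compare $C^{(i-1)}$ with $C^{(i)}$, let $u$ be the block that $e_i$ leaves. Let $F$ consist of the blocks of $\bar R$ up to and including $u$. In both circuits, the blocks of $R$ that precede $u$ receive nothing from $F$, because all such wires have been replaced. We may therefore apply those blocks first. They prepare a fixed state $\rho$ of the wires entering $F$ and of all other current wires. The latter form the auxiliary system.

Next the circuit $U$ of $F$ acts. The later blocks and the measurement define an observable $O$ with $\|O\|_\infty\le1$, which acts trivially on discarded qubits. It is independent of $U$, and we condition on it.

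Expand $O=\sum_PP\otimes O_P$ over the strings on the wires leaving $F$. The operator $\sum_PO_P^2$ is a normalized partial trace of $O^2$, so it is at most the identity. Replacing the qubit on $e_i$ removes exactly the strings that occupy $e_i$:
$$
C^{(i-1)}-C^{(i)}=\sum_{P\text{ occupying }e_i}\mathrm{Tr}[(P\otimes O_P)U\rho U^\dagger].
$$
The summands are orthogonal by Eq. (2).

Every wire entering $F$ is fed, and $\{e_i\}$ is a target. Suppose that a set $\Omega\subseteq F$ with $d(\Omega)\le k$ contained a path from such a wire to $e_i$. Then closedness would put $u$ in $R$, which is false. So Lemma 4 applies with $\ell=k+1$, and
$$
\mathbf E\,\big(C^{(i-1)}-C^{(i)}\big)^2\le(2/3)^{k+1}\sum_P\mathrm{Tr}(\rho O_P^2)\le(2/3)^{k+1}.
$$

It remains to compare $C^{(q)}$ with $\widehat C_g$. If every wire in the support of $g$ is fed, the two are equal. Otherwise $\widehat C_g=0$. Let $B$ be the unfed part of the support. In the circuit defining $C^{(q)}$, all of $R$ can be applied before $\bar R$. A subset of $\bar R$ that joins its entering wires to every wire of $B$ feeds the support of $g$, so its cut size exceeds $k$. Apply Lemma 4 with $F=\bar R$ and with $O$ the rest of $g$. This gives $\mathbf E\,(C^{(q)})^2\le(2/3)^{k+1}$.

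Adding the square roots of these $q+1\le M$ bounds proves Eq. (4).

*Step 2: adaptivity.* Consider an ideal run in which every shot has mean $\widehat C_g(G)$. All queries and the output of this run are independent of $(W_x)_{x\in\bar R}$. Conditional on the ideal run and on $(W_x)_{x\in R}$, the blocks $G_xW_x$ in $\bar R$ are independent and Haar random at each of these settings. So Eq. (4) applies to each of them.

Couple the real and ideal runs by using the same internal randomness and the same uniform random number to generate each outcome. The real and ideal answers to a given query of the ideal run differ with probability at most $\delta_k/2$. The two runs therefore coincide except with probability $N\delta_k/2$. Since $|C_g-\widehat C_g|\le2$, the left side of Eq. (1) is at most $\delta_k+N\delta_k$.

The cost bound follows from $\sum_g|c_g|\le1$ and $\widehat C(G)\ge E_k$. Input rotations do not affect the last inequality, since they can be absorbed into the first blocks.

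For the gradient bound, apply Eq. (1) to the two optimizers that shift the output setting by $\pm\pi/2$. The reduced circuit has the same value at both settings when $x\notin R$. This argument also allows $P$ to be chosen by the optimizer. ∎

### Proof of Theorem 1

An input wire $v$ of a block $u$ is *calibrated* if we hold Hermitian estimates of the three operators $W_u\sigma_vW_u^\dagger$, for $\sigma\in\{X,Y,Z\}$, each with operator-norm error at most $\eta$. We take $\eta=2^{-ck}\varepsilon/M$ for a sufficiently large constant $c$.

Any known single-qubit gate can be inserted on any wire. It is absorbed into the setting of the preceding block or into an input rotation. In particular, we can rotate a term $g$ into $Z_{\mathrm{supp}\,g}$.

*Step 1: the schedule.* Start with $R=\emptyset$. A *move* is a pair $(F,B)$ such that $F\cap R=\emptyset$, $d(F)\le2k$, and $F$ feeds a target $B$ that contains an unfed wire. To make the move, choose a feeding path for each unfed wire of $B$, calibrate all wires of these paths that enter blocks, and add the blocks of the paths to $R$.

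Every block added in this way has size at most $2k$. Moves preserve two properties:

- (i) Every block of $R$ has a calibrated fed input.
- (ii) From some output of every block of $R$ there is a path through $R$ to the support of a term whose wires are all fed. Every wire of this path except the last is calibrated.

When no move remains, we calibrate each remaining fed input $w$ of a block in $R$. For this we use the same routine with $F=\emptyset$, $B=\{w\}$ and the one-wire path $w$.

We claim that the final set $R$ is $k$-closed, so that $R\supseteq R_k$. Let $F$ feed a target $B$, with $d(F)\le k$. Say that a *return* occurs at $h\in F\cap R$ if some feeding path in $F\setminus R$ with at least one block ends at an input of $h$. Let $F_0$ be the set of blocks of $F$ that precede the first return, or all of $F$ if there is none.

View $F$ as a circuit on at most $k$ qubits. Each qubit line enters $F_0\setminus R$ at most twice: once at its start and once from $R$. A second entry from $R$ would require an earlier return. Hence $d(F_0\setminus R)\le2k$, and a return would provide a move. So there is no return, and $d(F\setminus R)\le2k$.

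Cutting each feeding path after its last block in $R$ shows that $F\setminus R$ feeds $B$. Since no move remains, every wire of $B$ is fed. A block outside $R$ on a feeding path to $B$ would now produce a return. This proves the claim.

*Step 2: finding moves.* We use a branching search of the kind used for important separators [15]. Fix a target with $b\ge1$ unfed wires, and let $\Gamma$ be the set of these wires. Scan the blocks outside $R$ in reverse order, and update $\Gamma$, $\Omega$ and $t$ as in Lemma 4. When $0<j<s$, try both acceptance and rejection. Abandon a branch once $b+t>2k$.

At a branching step, acceptance increases $t$ and rejection shrinks $\Gamma$. A branch therefore contains $O(k)$ such steps, and there are $2^{O(k)}$ branches. Each surviving set $\Omega$ has $d(\Omega)\le2k$, and we test whether it feeds the target.

Suppose that a move $(F,B)$ exists. Consider the branch that accepts at a branching step exactly when the block lies in $F$. Its set $\Omega$ contains the feeding paths. Any block of $F$ with an output into $\Omega$ is accepted, so every wire entering $\Omega\cap F$ also enters $F$. All the wires counted by $b+t$ leave $\Omega\cap F$. Thus
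$$
b+t\le d(\Omega\cap F)\le d(F)\le2k,
$$
and this branch finds a move.

*Step 3: isolating a region.* To *pin* a wire to a letter $\sigma$, insert a fresh uniformly random Pauli gate on it in every shot, and flip the sign of the outcome if that gate anticommutes with $\sigma$. The mean of the signed outcome is then the Pauli expansion restricted to assignments with $\sigma$ on that wire. Signed twirls of this kind, and their use to separate a signal from preparation and measurement errors, are familiar from randomized benchmarking [16].

Fix a move, and let $A$ be the set of first wires of the chosen paths. We define a region $F^+$ and a term $g$ as follows.

- If $B$ is the support of a term, let $g$ be that term and put $F^+=F$.
- If $B$ is an input of a block $h\in R$, put $F^+=F\cup\{h\}$. Property (ii) for $h$ supplies a term $g$ and a *readout path*. In this case $A$ is a single wire.

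In both cases $d(F^+)\le4k$. Given a nonempty $J\subseteq A$, we construct a set $\mathcal D$ of wires. Begin with $J$, the support of $g$, and the readout path if there is one. Scan $R\setminus F^+$ in reverse order. Whenever a block has an output in $\mathcal D$ but no input in $\mathcal D$, add a calibrated fed input, which exists by (i).

Each block outside $F^+$ that touches $\mathcal D$ now belongs to $R$. It has exactly one input in $\mathcal D$, which is calibrated, and at least one output in $\mathcal D$. No wire of $\mathcal D$ is internal to $F^+$, and the wires of $\mathcal D$ entering $F^+$ are exactly $J$. In the second case this uses acyclicity, which ensures that the wire in $A$ is not an output of $h$.

Let $S$ be the set of wires of $\mathcal D$ leaving $F^+$. In the first case it is the unfed part of $B$. In the second case it is a nonempty set of outputs of $h$. It does not depend on the choice of $J$. The hypotheses of Lemma 5 hold for $F^+$, $A$, $S$ and every wire $v$ that we need to calibrate.

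Consider a block $x\notin F^+$ that touches $\mathcal D$, with input $w\in\mathcal D$. The matrix sign of our estimate of $W_xZ_wW_x^\dagger$ is within $2\eta$ of that operator and has the same spectrum. Choose $G_x$ to conjugate it into the product of $Z$ over the outputs of $x$ in $\mathcal D$. The corresponding entry of $T_{U_x}$ is then at least $1-2\eta$.

Pin every wire that is not internal to $F^+$, to $Z$ if it lies in $\mathcal D$ and to $I$ otherwise. The blocks outside $F^+$ now contribute a single factor
$$
\lambda\in[(1-2\eta)^M,1]\subseteq[1/2,1].
$$
The remaining factor is the entry $T(Z_S,Z_J)$ of the isolated circuit $F^+$.

*Step 4: calibrating a wire.* Let $v$ be an input of $u\in F^+$ on a chosen path. A *trial* consists of three random choices:

- independent uniform Clifford settings $G_x$ for $x\in F^+\setminus\{u\}$;
- a uniform nonempty set $J\subseteq A$;
- a uniform non-identity string $Q$ on the outputs of $u$.

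In addition to the pins of Step 3, pin the inputs of $u$ to $Z_v$ and its outputs to $Q$. The mean signed outcome is
$$
\lambda\,\mu\,T_{U_u}(Q,Z_v).
$$
Here $\mu$ is the sum, over the unpinned letters, of the product of the factors from $F^+\setminus\{u\}$. If two pins conflict, then $\mu=0$.

Neither $\lambda$ nor $\mu$ depends on $U_u$. Also $|\mu|\le1$. Indeed, $\mu\,T_{U_u}(Q,Z_v)$ is a signed average of $T$-entries of unitary circuits, and $U_u$ can be chosen so that $T_{U_u}(Q,Z_v)=1$.

For every fixed $W$, the blocks $G_xW_x$ of the trial are independent 2-designs. By Eq. (2), for given $Q$ and $J$, the mean of $\mu^2$ is at least the probability that the backward chain in $F^+$ agrees with all the pins. Lemma 5 bounds the sum of these probabilities over $Q$ and $J$. There are at most $8^d$ such pairs, where $d=d(F^+)\le4k$. Therefore
$$
\mathbf E\,\mu^2\ge(3/640)^d\ge p:=2^{-32k}.
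$$
Since $\mu^2\le1$, a trial has $\mu^2\ge p/2$ with probability at least $p/2$.

Keep the trial fixed and put $\nu=\lambda\mu$. Let $Q'$ be any non-identity string and let $\sigma\in\{X,Y,Z\}$. Choose a Clifford $K$ with $K^\dagger QK=Q'$, and a single-qubit Clifford $K'$ on $v$ with $K'ZK'^\dagger=\sigma$. Implement $KW_uK'$ between the pins. The mean signed outcome is then exactly
$$
\nu\,T_{W_u}(Q',\sigma_v).
\tag{5}
$$
These numbers are the Pauli coefficients of the operators $H_\sigma=\nu W_u\sigma_vW_u^\dagger$. Because $XYZ=iI$, they also determine the unknown factor:
$$
\nu^3=-i\,2^{-s_u}\,\mathrm{Tr}(H_XH_YH_Z).
\tag{6}
$$

Run $O(p^{-1}\log(M/\varepsilon))$ trials. In each, estimate all the numbers in Eq. (5) to accuracy $\xi$. Equation (6) then gives $\nu$ with error $\zeta=O((4^{s_u}\xi)^{1/3})$. Select the trial with the largest estimated $|\nu|$, and divide its estimates of $H_\sigma$ by its estimate of $\nu$.

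If some trial has $\mu^2\ge p/2$, and $\zeta$ is small compared with $\sqrt p$, the resulting error is $O(\zeta/\sqrt p)$. This is at most $\eta$ for some $\xi=2^{-O(k)}\eta^3$. By Hoeffding's inequality, $2^{O(k)}\mathrm{poly}(M,1/\varepsilon)$ shots calibrate $v$ with failure probability at most $\varepsilon/(4M)$.

Earlier calibration errors affect Eq. (5) only through $\nu$, so the same accuracy $\eta$ is both assumed and achieved at every step. At most $M$ wires are calibrated. All calibrations succeed except with probability $\varepsilon/4$.

*Step 5: using the calibration.* For (a), take a block $x\in R_k$ of size $s$. Let $w_1,\dots,w_j$ be its inputs that are fed relative to $R_k$. They are all calibrated, and we write $\widetilde X_i$ and $\widetilde Z_i$ for the estimates.

The Hermitian part of $\prod_i(I+\widetilde Z_i)/2$ is within $O(s\eta)$ of the projector $W_x(|0^j\rangle\langle0^j|\otimes I)W_x^\dagger$. Let $\Phi$ be an isometry onto the span of its top $2^{s-j}$ eigenvectors. The projector has spectral gap one, so $\Phi$ is within $O(s\eta)$ of $W_x(|0^j\rangle\otimes W')$ for some unitary $W'$ on the other inputs.

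Form the matrix whose column block for $z\in\{0,1\}^j$ is $\prod_i\widetilde X_i^{z_i}\Phi$, and let $\widetilde W_x$ be a nearest unitary. Then
$$
\|\widetilde W_x-W_x(I\otimes W')\|_\infty\le2^{O(k)}\eta .
$$
Set $G_x=V_x\widetilde W_x^\dagger$. Up to the same error, the block now equals $V_x(I\otimes W'^\dagger)$.

For each block outside $R_k$, choose $G_x$ to be an independent uniform Pauli string. On average these blocks are completely depolarizing. The unknown unitaries $W'$ act only on their maximally mixed outputs, so they have no effect. Hence
$$
|\mathbf E\,C(G)-\widehat C(V)|\le M2^{O(k)}\eta+\varepsilon/2\le\varepsilon .
$$

For (b), take the path and the term that property (ii) supplies for $x$. Construct $\mathcal D$ and set the blocks as in Step 3, with $F^+=J=\emptyset$ and without pins. Insert $e^{-i\theta X/2}$ on an output of $x$ in $\mathcal D$.

With exact calibration, the back-propagated observable just after this rotation is a product of $Z$ operators, and that product stabilizes the state just before the rotation. Thus $C_g=\cos\theta$, whose derivative at $\theta=\pi/2$ has modulus one. Calibration errors change this derivative by $O(M\eta)$. Including the failure probability gives (b). ∎

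### Calculation of the examples

*Example 1.* The chain started from $Z_n$ moves to $Z$ on the fresh input of $x_{n-1}$ alone with probability $1/15$. The two terms are orthogonal by Eq. (2), so $\mathrm{Var}\,C\ge1/60$.

The same chain reaches $x_j$ with probability $(4/5)^{n-1-j}$. This bounds the second moment of the part of $C_{Z_n}$ that depends on $x_j$. For the global term, Lemma 4 applies with $\ell=n$ and bounds the second moment by $(2/3)^n$. The parameter-shift rule now gives the gradient bound.

Each block has a circuit input among its inputs and has cut size two. The blocks therefore join $R_2$ in the order $x_{n-1},\dots,x_1$. Identity blocks give cost $-1$. Depolarizing $x_j$ leaves qubit $j$ maximally mixed and uncorrelated, so the global term vanishes. If the global term is the only one, a set that feeds it from the circuit inputs must contain every block and has cut size $n$.

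*Example 2.* The blocks on the qubit lines of a term form a set of cut size at most $r\chi\beta$ that feeds the term. An input wire of a block in $R$ is fed by the earlier blocks on its own qubit line, which have cut size at most $\chi\beta$. Backward induction covers the light cone. In the second case the same induction works with one block at a time.

*Example 3.* The variance bound follows as in Example 1, and $h\in R_2$ because it has a fresh input. Relative to $R=\{h\}$, any feeding path that contains a ring block and ends in a target starts at a circuit input and has a block in every layer.

Let $F$ contain such a path, and suppose $d(F)<m$. Then $F$ contains no complete layer. The blocks of two consecutive layers, with the wires between them, form a cycle that has blocks both inside and outside $F$. At least two of these wires therefore enter or leave $F$. Summing over the $D-1$ consecutive pairs gives $2d(F)\ge2(D-1)$. Hence $\{h\}$ is $k$-closed for $k<\min(m,D-1)$, and Theorem 2 applies.
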